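\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,hyperref}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Quaternionic R transform and polynomials in two non-hermitian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quaternionic R transforms of two free non-hermitian matrices $A$, $B$ determine the eigenvalue distributions of $A+B$ and $AB$. We show that for two matrices there is essentially no further law of this kind. We work at $N=\infty$, with bounded operators, and take the eigenvalue distribution to be the Brown measure. We prove that the eigenvalue distribution of a polynomial $p(A,B)$ is a function of $\cR_A$ and $\cR_B$ if and only if $p$ is a polynomial in a single expression $\alpha_1A+\alpha_2B+\alpha_3AB$ or $\alpha_1A+\alpha_2B+\alpha_3BA$. For the proof we construct non-gaussian laws which have exactly the Ginibre R transform $\cR(z+wj)=v\,wj$. Every other polynomial, with a suitable second matrix, tells one of these laws from the Ginibre law. For $AB+BA$ we calculate the resulting change of the eigenvalue density at the edge.
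\end{abstract}

\maketitle

\section{Introduction}

The R transform of a large hermitian matrix is equivalent to the list of its moments. The R transforms of free hermitian matrices therefore fix the limiting spectral properties of every polynomial in these matrices \cite{ns,ms}. For non-hermitian matrices one uses instead a quaternionic R transform \cite{jnpz,fz,jn}. It obeys an addition law \cite{jnpz} and a multiplication law \cite{bjn}, and it has recently been related to spherical integrals \cite{bp}.

Burda and Swiech \cite{bs} expressed this transform through the mixed cumulants of $X$ and $X^\dagger$ and showed that it is linear for gaussian laws. They ended by proposing to treat other non-hermitian polynomials, and named $AB+A+B$ and $ABC+BCA$. If all mixed cumulants are given, any polynomial can indeed be treated by linearization \cite{bss}. The function $\cR(q)$, however, records only certain sums of cumulants. As Nowak and Tarnowski noticed, different cumulants of order six already multiply the same monomial \cite{nt}. This leads to a question which does not seem to have been asked. For which polynomials $p$ do the functions $\cR_A$ and $\cR_B$ determine the eigenvalue distribution of $p(A,B)$?

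The closest results we know come from the theory of pseudospectra. The function $\cR_X$ carries the same information as the singular value distributions of all shifts $X-z$. Fortier Bourque and Ransford found $4\times4$ matrices which share these singular values but have different $\|X^2\|$ \cite{fr}. This does not settle our question, because the eigenvalues of a polynomial in one matrix are always determined by those of the matrix. Nor can the question be settled by comparing the moments $\frac1N\Tr p(A,B)^n$, all of which are determined by $\cR_A$ and $\cR_B$. One has to look inside the spectrum.

We give a complete answer for two matrices. The only polynomials with this property are those obtained from one sum or one product by shifting and rescaling the matrices and applying a polynomial of one variable at the end (Theorem \ref{T3}). We also find all polynomials for which $\cR_A$ suffices when $B$ is known completely (Theorem \ref{T2}). In both cases the failure occurs already for the R transform of the Ginibre ensemble, which turns out to be shared by infinitely many non-gaussian laws (Theorem \ref{T1}). In particular, the quaternionic R transforms suffice for $AB+A+B$ and do not suffice for $ABC+BCA$. As in \cite{bs}, the limit $N\to\infty$ is taken before the regulator is removed. All results concern the limiting operators, and we do not study convergence of eigenvalues at finite $N$.

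We first recall the quaternionic transforms and the cases in which they suffice. Then we construct the non-gaussian laws and calculate how they affect the edge of a spectrum. From this calculation we derive the classification, and we illustrate it with the anticommutator. Appendix \ref{AA} contains the existence proof, Appendix \ref{AB} the analysis of the Dyson-Schwinger equation at the edge, and Appendix \ref{AC} the proofs of two lemmas on finite matrices.

\section{Quaternionic R transform}

By a matrix of infinite size we mean a bounded operator in a von Neumann algebra with a faithful normal tracial state $\tau$, which stands for $\lim\langle\frac1N\Tr\cdot\rangle$. Freeness always refers to the operators together with their hermitian conjugates. If $W$ is an $r\times r$ array of operators, $E[W]$ is the numerical matrix obtained by applying $\tau$ to each entry. A single operator multiplies such an array entrywise. We define the potential
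\begin{equation}
\cU(W)=\lim_{\eta\to0}\Tr E\left[\log(W^\dagger W+\eta^2)\right]\in[-\infty,\infty)\ ,
\end{equation}
which is a multiple of the logarithm of the Fuglede-Kadison determinant. We use the following standard facts \cite{br,hs}. The potential is additive on products. For a block triangular array it is the sum of the potentials of the diagonal blocks. Consequently $\cU(1-WW')=\cU(1-W'W)$, also for rectangular arrays. For $\|W\|<1$ one has $\cU(1-W)=2\,\mathrm{Re}\,\Tr E[\log(1-W)]$. The eigenvalue distribution, or Brown measure, of an operator $X$ is the unique compactly supported probability measure $\mu_X$ such that
\begin{equation}
\cU(z-X)=\int\log|z-\lambda|^2\,d\mu_X(\lambda)\qquad\mbox{for every } z\in\mathbb C\ .
\end{equation}
For a polynomial $f$ the measure $\mu_{f(X)}$ is the image of $\mu_X$ under $f$.

Put $X_1=X$, $X_2=X^\dagger$ and $\mathcal X=\mathrm{diag}(X_1,X_2)$. A quaternion $q=z+wj$ is represented by the matrix with rows $(z,w)$ and $(-\bar w,\bar z)$. The Green's function and the R transform are \cite{bs}
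\begin{equation}
\label{R}
\cG_X(q)=E\left[(q-\mathcal X)^{-1}\right]\ ,\qquad
\cR_X(q)_{\alpha\beta}=\sum_{n\ge1}\ \sum_{\substack{\alpha_1,\ldots,\alpha_n\\ \alpha_1=\alpha,\ \alpha_n=\beta}}
\kappa(X_{\alpha_1},\ldots,X_{\alpha_n})\,q_{\alpha_1\alpha_2}\cdots q_{\alpha_{n-1}\alpha_n}\ ,
\end{equation}
where $\kappa$ denotes the free cumulants. Since $z,\bar z,w,\bar w$ are independent variables, the values of $\cR_X$ on small quaternions fix it as a power series in an arbitrary $2\times2$ matrix. The relation $\cG=(q-\cR(\cG))^{-1}$ for large $q$, together with real analyticity of $\cG$ on $w\ne0$, shows that $\cR_X$ and $\cG_X$ determine each other. The second part of $\cG_X$ is $-w\,\tau[(|z-X|^2+|w|^2)^{-1}]$. It gives the distribution of $|z-X|$ for each $z$, and hence $\mu_X$.

We will repeatedly use the planar expansion \cite{ns,ms}. Let $X$ be free from an algebra $\mathcal B$, and let $\mathbb E$ be the conditional expectation onto $\mathcal B$, applied entrywise. Then $\mathbb E$ of a word in $X$, $X^\dagger$ and arrays over $\mathcal B$ is a sum over non-crossing partitions of the letters $X$, $X^\dagger$. Each block contributes its cumulant, and $E$ is applied to whatever lies between two consecutive legs of a block.

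The following statement is the mechanism behind the addition and multiplication laws \cite{jnpz,bjn}.

\begin{proposition}
\label{P1}
Let $s,l,m\in\mathcal B$ and let $X$ be free from $\mathcal B$. Then $\cR_{s+lXm}$ depends on $X$ only through $\cR_X$.
\end{proposition}

To prove it, take $q$ large and put $\mathcal S=(q-\mathrm{diag}(s,s^\dagger))^{-1}$, $\mathcal L=\mathrm{diag}(l,m^\dagger)$, $\mathcal L'=\mathrm{diag}(m,l^\dagger)$ and $\mathcal Y=\mathcal L'\mathcal S\mathcal L$. The geometric series gives
\begin{equation}
\cG_{s+lXm}(q)=E\left[\mathcal S+\mathcal S\mathcal L\,\Xi\,\mathcal L'\mathcal S\right]\ ,\qquad
\Xi=\mathbb E\left[\mathcal X(1-\mathcal Y\mathcal X)^{-1}\right]\ .
\end{equation}
Summing over the block which contains the first $\mathcal X$, we get $\Xi=\cR_X(E[\mathcal Y+\mathcal Y\Xi\mathcal Y])\,(1+\mathcal Y\Xi)$. This equation fixes $\Xi$ order by order in $\mathcal Y$, which proves the proposition.

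\section{Non-gaussian laws with a linear R transform}

In the hermitian case a linear R transform means a semicircle law. We now show that its quaternionic counterpart does not force a gaussian law. Let $Z$ be the standardized Ginibre operator, whose only non-zero cumulants are $\kappa(Z,Z^\dagger)=\kappa(Z^\dagger,Z)=1$.

Consider complex numbers $h_{abcd}$, indexed by integers $a,b,c,d\ge0$, of which finitely many are non-zero. We call $h$ a \emph{hidden array} if
\begin{equation}
\label{hidden}
h_{abcd}=h_{cdab}=\overline{h_{dcba}}\ ,\qquad
\sum_{a+c=k,\ b+d=k'}h_{abcd}=0\quad\mbox{for all } k,k'\ .
\end{equation}
For $v>0$ we denote by $X_{v,h}$ an operator with the following cumulants. The cumulants $\kappa(X,X^\dagger)$ and $\kappa(X^\dagger,X)$ equal $v$. The cumulant whose arguments are the letters of the word
\begin{equation}
\label{word}
X^{a+1}(X^\dagger)^{b+1}X^{c+1}(X^\dagger)^{d+1}\ ,
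\end{equation}
or of a cyclic rotation of it, equals $h_{abcd}$. All other cumulants vanish. We call such an operator a \emph{twin} of $\sqrt v Z=X_{v,0}$.

\begin{theorem}
\label{T1}
Every twin has $\cR_{X_{v,h}}(z+wj)=v\,wj$. For every hidden array $h$ and every $\sigma>0$ there is an $\epsilon_0>0$ such that $X_{v,\epsilon h}$ exists for all real $|\epsilon|<\epsilon_0$ and all $v\ge\sigma$, and $\|X_{\sigma,\epsilon h}\|\le5\sqrt\sigma$.
\end{theorem}

For the first statement note that, by cyclic symmetry, $\cR(q)_{\alpha\beta}$ is the derivative with respect to $q_{\beta\alpha}$ of
\begin{equation}
\sum_n\frac1n\sum_{\alpha_1,\ldots,\alpha_n}\kappa(X_{\alpha_1},\ldots,X_{\alpha_n})\,q_{\alpha_1\alpha_2}\cdots q_{\alpha_n\alpha_1}
=v\,q_{12}q_{21}+\frac12(q_{12}q_{21})^2\sum_{a,b,c,d}h_{abcd}\,q_{11}^{a+c}q_{22}^{b+d}\ .
\end{equation}
The factor $\frac12$ arises because each contributing word can be rotated to the form (\ref{word}) from two starting positions. The last sum vanishes by (\ref{hidden}).

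Existence requires an argument, since prescribed cumulants need not define a positive state. In Appendix \ref{AA} we construct $X_{1,\epsilon h}$ with norm at most $5$. Multiplying $h_{abcd}$ by $\sigma^{-(a+b+c+d+4)/2}$ preserves (\ref{hidden}), so rescaling gives $X_{\sigma,\epsilon h}$. Finally, cumulants of free operators add, so with a free copy of $Z$
\begin{equation}
\label{add}
X_{v,\epsilon h}=X_{\sigma,\epsilon h}+\sqrt{v-\sigma}\,Z\ .
\end{equation}

The operators constructed in this way are norm limits of polynomials in free semicircular variables. Their mixed moments are therefore limits of moments of unitarily invariant ensembles, namely of polynomials in independent GUE matrices. A twin obeys the circular law, and every shift of it has the same singular value distribution as the corresponding shift of $\sqrt vZ$.

\section{Edge of the spectrum}

Linearization reduces the potential of a polynomial to expressions $\cU(1-MX)$, where $M$ is an $r\times r$ array whose entries lie in an algebra free from $X$. We study this expression as a function of the variance of $X$. We begin with the gaussian case and then turn to twins.

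Expanding the entries of $M$ in an orthonormal basis for the scalar product $\tau(ab^\dagger)$, we can write
\begin{equation}
T_M(P)\equiv E[MPM^\dagger]=\sum_iV_iPV_i^\dagger\ ,\qquad T_M^*(Q)\equiv E[M^\dagger QM]=\sum_iV_i^\dagger QV_i
\end{equation}
with numerical $r\times r$ matrices $V_i$. We call $M$, the map $T_M$ and the family $V_i$ \emph{irreducible} if the $V_i$ are not all zero and have no common invariant subspace except $0$ and $\mathbb C^r$. In this case the Perron-Frobenius theorem for positive maps \cite{eh,fa} states that the spectral radius $\omega$ of $T_M$ is positive, that it is an algebraically simple eigenvalue, and that there are positive definite $P$, $Q$ with
\begin{equation}
T_M(P)=\omega P\ ,\qquad T_M^*(Q)=\omega Q\ ,\qquad \Tr PQ=1\ .
\end{equation}
We define
\begin{equation}
\label{data}
\gamma=\omega^{-4}\,\Tr E\left[(QMPM^\dagger)^2\right]>0\ ,\qquad K=E[M]\ ,\qquad
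\Phi_{abcd}=\Tr K^aPK^{\dagger b}QK^cPK^{\dagger d}Q\ ,
\end{equation}
and $\langle h,\Phi\rangle=\sum h_{abcd}\Phi_{abcd}$. A subscript will indicate the array when necessary.

\begin{lemma}
\label{L1}
Let $Z$ be free from the algebra generated by the entries of $M$, and put $F(t)=\cU(1-\sqrt t\,MZ)$. Then $F(t)\ge0$ for all $t\ge0$. If $M$ is irreducible, then $F(t)=0$ for $t\le1/\omega$, and as $t$ decreases to $1/\omega$
\begin{equation}
F(t)=\frac{(t-1/\omega)^2}{2\gamma}+O\left((t-1/\omega)^3\right)\ .
\end{equation}
The estimate is uniform if $\|M\|$ stays bounded and $T_M$ stays in a compact set of irreducible maps.
\end{lemma}

The proof is given in Appendix \ref{AB}. The next result says that hidden cumulants leave the threshold in place but can change the coefficient.

\begin{proposition}
\label{P2}
Let $M$ be irreducible and $0<10\sqrt\sigma\,\|M\|\le1$. Let $h$ and $\epsilon$ be as in Theorem \ref{T1}, and let $X_{v,\epsilon h}$ be free from the algebra generated by the entries of $M$. Then $\cU(1-MX_{v,\epsilon h})=0$ for $\sigma\le v\le1/\omega$, and as $v$ decreases to $1/\omega$
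\begin{equation}
\label{edge}
\cU(1-MX_{v,\epsilon h})=\frac{(v-1/\omega)^2}{2\left(\gamma+\epsilon\langle h,\Phi\rangle\right)}+O\left((v-1/\omega)^3\right)\ ,
\end{equation}
with the same uniformity as in Lemma \ref{L1}.
\end{proposition}

To prove this, write $X=X_{\sigma,\epsilon h}$ and $L=(1-MX)^{-1}M=\sum_{n\ge0}M(XM)^n$. By (\ref{add})
\begin{equation}
\label{fact}
1-MX_{v,\epsilon h}=(1-MX)\left(1-\sqrt{v-\sigma}\,LZ\right)\ .
\end{equation}
We evaluate the data of $L$ by the planar expansion. All sums below converge absolutely, because $n$ letters have at most $4^n$ non-crossing partitions and $4\sqrt\sigma\|M\|<1$.

Every non-zero cumulant contains both $X$ and $X^\dagger$. Hence $E[(MX)^n]=0$ for $n\ge1$, so that $\cU(1-MX)=0$, and also $E[L]=K$. In $E[L\,\cdot\,L^\dagger]$ all letters $X$ precede all letters $X^\dagger$. Only nested pairs contribute, and
\begin{equation}
T_L=T_M+\sigma T_M^2+\sigma^2T_M^3+\ldots\ .
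\end{equation}
Thus $L$ is irreducible, it has the same $P$ and $Q$ as $M$, and $1/\omega_L=1/\omega-\sigma$.

Now consider $\Tr E[QLPL^\dagger QLPL^\dagger]$. A block of type (\ref{word}) must have legs in each of the four factors $L$, $L^\dagger$, $L$, $L^\dagger$. Two such blocks would cross, so there is at most one. The partitions with none give the value for $\epsilon=0$. If there is one, the regions between its consecutive legs are summed independently. A region inside a factor $L$ gives $E[L]=K$, and a region inside $L^\dagger$ gives $K^\dagger$. The four regions between the factors give alternately $E[LPL^\dagger]=\omega_LP$ and $E[L^\dagger QL]=\omega_LQ$. These partitions therefore sum to $\omega_L^4\,\epsilon\langle h,\Phi\rangle$, and
\begin{equation}
\gamma_L=\gamma_L\big|_{\epsilon=0}+\epsilon\langle h,\Phi\rangle\ .
\end{equation}
Lemma \ref{L1} applied to the second factor in (\ref{fact}) gives the proposition with $\gamma_L|_{\epsilon=0}$ in place of $\gamma$. For $\epsilon=0$ the lemma also applies directly to $1-\sqrt vMZ$. Comparing the two results shows that $\gamma_L|_{\epsilon=0}=\gamma$, which completes the proof.

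For $r=1$ the number $\Phi_{abcd}$ depends only on $a+c$ and $b+d$, so $\langle h,\Phi\rangle=0$, in agreement with Proposition \ref{P1}. For larger $r$ this cancellation is exceptional. We say that a triple $(K,P,Q)$ is \emph{normal} if $P^{-1/2}KP^{1/2}$ and $Q^{1/2}KQ^{-1/2}$ are normal matrices, that is if
\begin{equation}
\label{normal}
[K,PK^\dagger P^{-1}]=[K,Q^{-1}K^\dagger Q]=0\ .
\end{equation}
The following two facts are proved in Appendix \ref{AC}.

\begin{lemma}
\label{L2}
Let $(K_j,P_j,Q_j)$ be finitely many triples of matrices with $P_j,Q_j$ positive definite, let $\Phi_j$ be given by (\ref{data}), and let $c_j>0$. If $\sum_jc_j\langle h,\Phi_j\rangle=0$ for every hidden array $h$, then all the triples are normal.
\end{lemma}

\begin{lemma}
\label{L3}
Let $V_0,\ldots,V_k$ be an irreducible family of $r\times r$ matrices. For $\lambda\in\mathbb C^k$ and $t>0$ put $K_\lambda=V_0+\sum_{i\ge1}\lambda_iV_i$, and let $P$, $Q$ be the Perron-Frobenius eigenvectors of the map
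$P\mapsto K_\lambda PK_\lambda^\dagger+t\sum_{i\ge1}V_iPV_i^\dagger$ and of its dual. If $(K_\lambda,P,Q)$ is normal for all $\lambda$ and $t$, then $r=1$.
\end{lemma}

\section{Polynomials in two matrices}

Let $p(x,y)$ be a complex polynomial in two non-commuting variables. It is always evaluated on a free pair. We first allow complete knowledge of the second matrix.

\begin{theorem}
\label{T2}
The following conditions are equivalent.
\begin{enumerate}
\item[(a)] For every $Y$ the measure $\mu_{p(X,Y)}$ depends on $X$ only through $\cR_X$.
\item[(b)] For every twin $X_{v,h}$ and every normal $Y$ with finitely many eigenvalues, $p(X_{v,h},Y)$ and $p(\sqrt vZ,Y)$ have the same eigenvalue distribution.
\item[(c)] $p=f\big(s(y)+l(y)\,x\,m(y)\big)$ for some polynomials $f,s,l,m$ of one variable.
\end{enumerate}
\end{theorem}

Proposition \ref{P1} shows that (c) implies (a), and Theorem \ref{T1} shows that (a) implies (b). Assume (b), with $p$ non-constant. Write $p=f(g)$ with $g$ non-composite, which means that $g$ is not itself of the form $f_1(g_1)$ with $\deg f_1\ge2$. We will prove that any such $g$ has the form $s+lxm$. Let $D$ be the degree of $g$ in $x$. We may suppose that $D\ge1$.

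\subsection{Linearization}

We use two results on determinants, regarded as polynomials in the entries of $N\times N$ matrices $\mathsf X$, $\mathsf Y$. First, the determinant of a non-constant polynomial in $\mathsf X,\mathsf Y$ is non-constant for large $N$. Second, if $g$ is non-composite, then for all but finitely many $\zeta\in\mathbb C$ the polynomial $\det(\zeta-g(\mathsf X,\mathsf Y))$ is irreducible for large $N$. These are Lemma 2.4 and Corollary 4.1 in Vol\v{c}i\v{c}'s paper on the free Bertini theorem \cite{vo}, which builds on \cite{hkv}. Fix $z$ such that no root $\zeta$ of $f(\zeta)=z$ is exceptional or equal to $g(0,0)$.

Put $s(y)=g(0,y)$. Giving a separate index to each occurrence of $x$ in the monomials of $g$, we can write
\begin{equation}
g=s(y)+\mathbf l(y)\,x\,\big(1-\mathbf n(y)x\big)^{-1}\mathbf m(y)\ ,
\end{equation}
where $\mathbf l$ is a row, $\mathbf m$ a column and $\mathbf n$ a strictly upper triangular matrix of polynomials. If $D=1$ we choose instead $\mathbf n=0$ and a representation of the smallest size. Then the entries of $\mathbf l$ are linearly independent, and so are those of $\mathbf m$. For each root $\zeta$ define the rational matrix function
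\begin{equation}
\label{Mzeta}
M_\zeta(y)=\mathbf n(y)+\mathbf m(y)\,(\zeta-s(y))^{-1}\,\mathbf l(y)\ .
\end{equation}
From now on $Y$ is normal and has finitely many eigenvalues, none of which solves $s(y)=\zeta$ for any root $\zeta$. We have
\begin{equation}
1-M_\zeta X=\left[1-\mathbf m(\zeta-s)^{-1}\mathbf lX(1-\mathbf nX)^{-1}\right](1-\mathbf nX)\ .
\end{equation}
The last factor is triangular with unit diagonal. Moving $\mathbf m$ to the right in the first factor gives
\begin{equation}
\label{lin}
\cU(\zeta-g(X,Y))=\cU(\zeta-s(Y))+\cU(1-M_\zeta(Y)X)\ .
\end{equation}
By a constant change of basis we bring each $M_\zeta(y)$ to a block triangular form in which the values of any diagonal block have no non-trivial common invariant subspace. Let $M_j(y)$ be the list of diagonal blocks for all roots $\zeta$, counted with multiplicity. Then
\begin{equation}
\label{blocks}
\cU(z-p(X,Y))=\mathrm{const}+\sum_j\cU(1-M_j(Y)X)\ ,
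\end{equation}
where the constant is finite and does not depend on $X$.

\subsection{Size of the blocks}

We claim that all blocks have size one. Suppose that the set $J$ of larger blocks is not empty. For $X=X_{v,h}$ a block of size one makes the same contribution to (\ref{blocks}) as for $\sqrt vZ$, by Proposition \ref{P1}, and this contribution is finite by Lemma \ref{L1}. Condition (b) therefore implies that
\begin{equation}
\label{sumJ}
\sum_{j\in J}\cU(1-M_j(Y)X_{v,h})\quad\mbox{does not depend on } h\ .
\end{equation}

Let $\phi_0=1,\phi_1,\ldots,\phi_k$ be a basis of the space spanned by $1$ and the entries of all $M_j$, $j\in J$. Write $M_j=\sum_iV_{ji}\phi_i$. For each $j\in J$ the matrices $V_{j0},\ldots,V_{jk}$ have the same span as the values of $M_j$, so they form an irreducible family. For $i,i'\ge1$ introduce the means $\lambda_i=\tau[\phi_i(Y)]$ and the covariances $\Sigma_{ii'}=\tau[\phi_i(Y)\phi_{i'}(Y)^\dagger]-\lambda_i\bar\lambda_{i'}$. The array $M_j(Y)$ has
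\begin{equation}
\label{KT}
K_j=V_{j0}+\sum_{i\ge1}\lambda_iV_{ji}\ ,\qquad
T_j(P)=K_jPK_j^\dagger+\sum_{i,i'\ge1}\Sigma_{ii'}V_{ji}PV_{ji'}^\dagger\ .
\end{equation}
These formulas define an irreducible map $T_j$ at every point of the connected set $\Omega=\{(\lambda,\Sigma):\Sigma>0\}$.

The pairs $(\lambda,\Sigma)$ which come from some $Y$ include a non-empty open subset $\Omega_0$ of $\Omega$. Indeed, the Gram matrices $\tau[\phi_i(Y)\phi_{i'}(Y)^\dagger]$, $0\le i,i'\le k$, fill the convex hull of the matrices $\phi_i(y)\overline{\phi_{i'}(y)}$ over all allowed $y\in\mathbb C$. The functions $\phi_i\bar\phi_{i'}$ are linearly independent, because the $\phi_i$ are holomorphic and linearly independent. The hull therefore has interior points in the affine space of hermitian matrices with entry $(0,0)$ equal to one.

Take a point of $\Omega_0$ and a corresponding $Y$. Let $J_0\subset J$ consist of the blocks with the largest $\omega_j$. Choose one $\sigma$ which meets the condition of Proposition \ref{P2} for all $j\in J$. For $v$ slightly above the common threshold of the blocks in $J_0$, the other blocks contribute zero to (\ref{sumJ}). By (\ref{edge}) the sum $\sum_{j\in J_0}(\gamma_j+\epsilon\langle h,\Phi_j\rangle)^{-1}$ is then constant for small $\epsilon$. Differentiating at $\epsilon=0$ we obtain
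\begin{equation}
\sum_{j\in J_0}\gamma_j^{-2}\langle h,\Phi_j\rangle=0
\end{equation}
for every hidden array. By Lemma \ref{L2}, at each point of $\Omega_0$ at least one triple $(K_j,P_j,Q_j)$, $j\in J$, is normal.

Let $\nu_j(\lambda,\Sigma)$ be the sum of the squared Hilbert-Schmidt norms of the two commutators (\ref{normal}) for the block $j$. It is real analytic on $\Omega$, since the Perron-Frobenius eigenvalue is simple. The product of all $\nu_j$ vanishes on $\Omega_0$, so one $\nu_j$ vanishes on the whole of $\Omega$. Taking $\Sigma$ to be a multiple of the identity and applying Lemma \ref{L3}, we find that this block has size one. This contradiction proves the claim.

\subsection{Form of the polynomial}

Fix a root $\zeta$. We now know that $M_\zeta$ is triangular in some basis. Let $r$ be its size, and write its diagonal entries as $b_j(y)/(\zeta-s(y))$ with polynomials $b_j$. The calculation which led to (\ref{lin}) applies to ordinary determinants as well, and gives
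\begin{equation}
\det(\zeta-g(\mathsf X,\mathsf Y))\,\det(\zeta-s(\mathsf Y))^{r-1}=\prod_{j=1}^r\det\big(\zeta-s(\mathsf Y)-b_j(\mathsf Y)\mathsf X\big)\ .
\end{equation}
For large $N$ the first determinant is irreducible, so it divides one of the factors on the right. These factors are non-zero and have degree at most $N$ in the entries of $\mathsf X$. On the other hand the first determinant has degree $DN$ in these entries, because the part of $g$ of degree $D$ in $x$ has a non-zero determinant. Hence $D=1$.

In this case $M_\zeta=\mathbf m\mathbf l/(\zeta-s)$. In any basis the entries of $\mathbf l$ remain linearly independent, and so do those of $\mathbf m$. No entry of $M_\zeta$ can then vanish identically, and a triangular form is possible only for $r=1$. Thus $g=s+lxm$, and Theorem \ref{T2} is proved.

We can now answer the question posed in the Introduction.

\begin{theorem}
\label{T3}
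The eigenvalue distribution of $p(A,B)$, for free bounded $A$ and $B$, is a function of $\cR_A$ and $\cR_B$ if and only if
\begin{equation}
\label{main}
p=f(\alpha_1x+\alpha_2y+\alpha_3xy)\qquad\mbox{or}\qquad p=f(\alpha_1x+\alpha_2y+\alpha_3yx)
\end{equation}
for some complex numbers $\alpha_i$ and a polynomial $f$ of one variable. For every other $p$, condition (b) of Theorem \ref{T2} fails for $p(x,y)$ or for $p(y,x)$. The whole transform $\cR_{p(A,B)}$ is a function of $\cR_A$ and $\cR_B$ if and only if (\ref{main}) holds with $\deg f\le1$.
\end{theorem}

The argument of $f$ in (\ref{main}) has the form required in Proposition \ref{P1} with respect to either variable. Replacing first $A$ and then $B$ proves both sufficiency statements.

Conversely, let $p$ be non-constant and let (b) hold for both variables. Write $p=f(g)$ with $g$ non-composite and without constant term. By the proof of Theorem \ref{T2}, $g$ has degree at most one in each variable, so $g=\alpha_1x+\alpha_2y+\alpha_3xy+\alpha_4yx$. Moreover $\alpha_1x+\alpha_3xy+\alpha_4yx=l(y)xm(y)$. The left side has no term $yxy$, which forces $\alpha_3\alpha_4=0$. This gives (\ref{main}).

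Finally, suppose that $\cR_{p(A,B)}$ is determined, but that $p$ is non-constant and (\ref{main}) holds with $\deg f\ge2$. Setting one variable equal to a suitable number, we obtain a polynomial $f_1$ of degree at least two for which $\cR_{f_1(X)}$ is a function of $\cR_X$. By the addition law the eigenvalue distribution of $f_1(A)+B$ is then a function of $\cR_A$ and $\cR_B$. But $f_1(x)+y$ is not of the form (\ref{main}): its degree in $y$ would force the outer polynomial to be linear, and its degree in $x$ forbids this. The proof is complete.

\section{Applications}

\subsection{Sums and products}

By Theorem \ref{T3} and induction, the R transforms determine the R transform of any expression built from mutually free matrices and scalars by additions and multiplications, provided that each matrix is used once. This covers $AB+A+B=(A+1)(B+1)-1$. It also shows that the eigenvalue distributions of the products of shifted Ginibre matrices studied in \cite{bs} are unchanged when the Ginibre matrices are replaced by twins.

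\subsection{Anticommutator}

The polynomial $xy+yx$ is not of the form (\ref{main}). Since it is obtained from $ABC+BCA$ by setting $C=1$, the eigenvalue distribution of $ABC+BCA$ is not a function of $\cR_A$, $\cR_B$, $\cR_C$. Let us calculate the effect in an example.

Take the hidden array with non-zero entries $h_{1111}=2$ and $h_{2200}=h_{0022}=-1$, and let $X=X_{1,\epsilon h}$ with $\epsilon$ small. Its mixed moments agree with those of $Z$ up to order seven. Let $Y$ be a free standardized Ginibre operator. As in (\ref{lin}), we have $\cU(z-XY-YX)=\log|z|^2+\cU(1-MX)$ with
\begin{equation}
M=\frac1z\begin{pmatrix}Y\\1\end{pmatrix}\begin{pmatrix}1&Y\end{pmatrix}
=\frac1z\begin{pmatrix}Y&Y^2\\1&Y\end{pmatrix}\ ,\qquad
K=\frac1z\begin{pmatrix}0&0\\1&0\end{pmatrix}\ .
\end{equation}
The operators $1,Y,Y^2$ are orthonormal. Hence $M$ is irreducible, $\omega=2/|z|^2$, and both $P$ and $Q$ can be taken equal to $1/\sqrt2$ times the identity. The operators $1+YY^\dagger$ and $1+Y^\dagger Y$ are free, with first moment $2$ and second moment $5$. Therefore
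\begin{equation}
|z|^4\,\Tr E[(MM^\dagger)^2]=\tau\left[\big((1+YY^\dagger)(1+Y^\dagger Y)\big)^2\right]=20+20-16=24\ .
\end{equation}
Since $K^2=0$, we also have $\langle h,\Phi\rangle=2\Phi_{1111}=1/(2|z|^4)$. On the circle $|z|^2=2$ this gives $\gamma=3/2$ and $\langle h,\Phi\rangle=1/8$.

Proposition \ref{P2} applies with a single $\sigma$ for all $|z|\ge1$. The potential equals $\log|z|^2$ for $|z|^2\ge2$, and just inside this circle
\begin{equation}
\cU(z-XY-YX)=\log|z|^2+\frac{(2-|z|^2)^2}{12+\epsilon}+O\left((2-|z|^2)^3\right)\ .
\end{equation}
The law of $X$ is invariant under multiplication by a phase, so the eigenvalue distribution is rotationally symmetric. The potential is then a convex function of $\log|z|^2$, and its right derivative is the mass of the closed disk of radius $|z|$. Convexity allows us to differentiate the expansion to leading order. We conclude that the distribution is carried by the disk of radius $\sqrt2$ and that its density at the edge is
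\begin{equation}
\lim_{R\uparrow\sqrt2}\frac{\mu_{XY+YX}(|z|>R)}{\pi(2-R^2)}=\frac{4}{\pi(12+\epsilon)}\ .
\end{equation}
Both $X$ and $Y$ have $\cR(z+wj)=wj$ for every small $\epsilon$, and yet the density changes with $\epsilon$. The gaussian case $\epsilon=0$ is also covered by known results for R-diagonal operators \cite{hl,cor}.

\section{Conclusions}

For two free matrices the quaternionic R transforms determine the eigenvalue distribution exactly for the polynomials (\ref{main}), all of which can be handled by the addition and multiplication laws. Any other polynomial depends on combinations of cumulants that cancel in $\cR(q)$. It is enough to perturb the Ginibre law by finitely many cumulants of the type (\ref{word}) to see this dependence, and Eq.~(\ref{edge}) gives its size.

We have not obtained a classification for three or more matrices. Theorem \ref{T3} gives a necessary condition, through the substitution of numbers for all but two variables, and Proposition \ref{P2} applies to any number of them. The step that does not extend is the construction of the open set $\Omega_0$. With several matrices $Y_i$ an entry of $M$ may be a commutator, and its mean cannot be varied.

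\appendix

\section{}
\label{AA}

In this Appendix we construct $X_{1,\epsilon h}$. For one hermitian variable, non-semicircular laws with finitely many non-zero free cumulants were found by Bercovici and Voiculescu \cite{bv} using complex analysis. For several variables we convert the prescribed cumulants into a drift. We then use free Langevin dynamics \cite{bsp,gs} and a uniqueness argument of the kind given in \cite{gm}.

Write $X=(x_1+ix_2)/\sqrt2$ with hermitian letters $x_1,x_2$. In these letters the required cumulants are those of a standard semicircular pair plus $\epsilon\,\delta(I)$. Here $I$ runs over words in $\{1,2\}$, and $\delta$ is supported on finitely many words of length at least four. Let $\varphi$ be the unital linear functional on polynomials with these cumulants. By the symmetries in (\ref{hidden}) it is tracial and hermitian. We must show that it is the law of a pair of operators.

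\emph{The drift.} We use the canonical model of free cumulants \cite{ni,ns}. On the vector space with basis $e_I$ define
\begin{equation}
\label{fock}
\hat x_ie_I=e_{I/i}+e_{Ii}+\epsilon\sum_J\delta(Ji)\,e_{IJ}\ ,
\end{equation}
where $I/i$ is $I$ with its last letter $i$ deleted, and the term is absent if $I$ does not end in $i$. For a polynomial $W$ let $\psi_I(W)$ be the coefficient of $e_\emptyset$ in $W(\hat x)e_I$. Then $\psi_\emptyset=\varphi$: the rightmost leg of a block appends the labels of the other legs, which delete them in turn, and this enumerates the non-crossing partitions. Splitting a monomial at the letter which deletes the initial label $i$ gives
\begin{equation}
\psi_i(W)=(\varphi\otimes\varphi)(\partial_iW)\ ,\qquad \partial_iW=\sum_{W=W_1x_iW_2}W_1\otimes W_2\ .
\end{equation}
For small $\epsilon$ the operators (\ref{fock}) have $\ell^1$ norm at most $3$, so $|\psi_I(W)|\le3^{\deg W}$ for monomials.

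Consider the Banach algebra of series $\sum c_WW$ with norm $\sum|c_W|4^{\deg W}$. We seek elements $\Theta_I$ of it such that $\Theta_\emptyset=1$ and
\begin{equation}
\label{theta}
\Theta_{Ii}=x_i\Theta_I-\Theta_{I/i}-\epsilon\sum_J\delta(Ji)\,\Theta_{IJ}\ .
\end{equation}
In the norm $\sup_I8^{-|I|}\|\Theta_I\|$ the right side is an affine map with Lipschitz constant at most $\frac12+\frac1{64}+O(\epsilon)$. So a solution exists, and it is bounded uniformly in small $\epsilon$. For $I=\emptyset$ we read off that $\|\Theta_i-x_i\|=O(\epsilon)$.

The differences $d_I(W)=\varphi(W\Theta_I)-\psi_I(W)$ satisfy $d_\emptyset=0$ and, by (\ref{fock}) and (\ref{theta}),
\begin{equation}
d_{Ii}(W)=d_I(Wx_i)-d_{I/i}(W)-\epsilon\sum_J\delta(Ji)\,d_{IJ}(W)\ .
\end{equation}
The supremum of $8^{-|I|}3^{-\deg W}|d_I(W)|$ over words and monomials is finite, and it is at most $\frac38+\frac1{64}+O(\epsilon)$ times itself. Hence it is zero. Since $\varphi$ is tracial and hermitian, the identity $d_i=0$ remains true if $\Theta_i$ is replaced by its hermitian part $x_i+b_i$. We have thus found hermitian series $b_i$ of norm $O(\epsilon)$ with
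\begin{equation}
\label{SD}
\varphi\big(W(x_i+b_i)\big)=(\varphi\otimes\varphi)(\partial_iW)\ .
\end{equation}

\emph{The operators.} Let $S_1,S_2$ be free Brownian motions indexed by the real line and free from each other. Consider the equation
\begin{equation}
H_i(t)=\int_{-\infty}^te^{-(t-t')/2}\,dS_i(t')-\frac12\int_{-\infty}^te^{-(t-t')/2}\,b_i(H(t'))\,dt'\ .
\end{equation}
The first integral is a standard semicircular operator, of norm $2$. On pairs of operators of norm at most $3$ the functions $b_i$ are bounded and Lipschitz with constants $O(\epsilon)$. Picard iteration therefore converges uniformly in $t$ to a hermitian, adapted and stationary solution with $\|H_i\|\le3$. It satisfies $dH_i=dS_i-\frac12(H_i+b_i(H))dt$.

Let $\varphi'$ be the law of $H(0)$, and let $\mathcal D_iW=\sum_{W=W_1x_iW_2}W_2W_1$ be the cyclic derivative. By the free It\^o formula \cite{bsp} the time derivative of $\tau[W(H(t))]$ is
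$\frac12\sum_i[(\varphi'\otimes\varphi')(\partial_i\mathcal D_iW)-\varphi'((x_i+b_i)\mathcal D_iW)]$. It vanishes by stationarity. For a monomial of degree $n\ge1$ this reads
\begin{equation}
\label{stat}
n\,\varphi'(W)=\sum_i\left[(\varphi'\otimes\varphi')(\partial_i\mathcal D_iW)-\varphi'(b_i\mathcal D_iW)\right]\ .
\end{equation}
By (\ref{SD}) the functional $\varphi$ satisfies the same equation.

\emph{Uniqueness.} Both functionals are bounded by $3^{\deg W}$ on monomials, so $\Delta=\sup_W4^{-\deg W}|\varphi(W)-\varphi'(W)|$ is finite. The derivatives $\mathcal D_iW$ contain altogether $n$ monomials of degree $n-1$. Subtracting the two equations (\ref{stat}) gives
\begin{equation}
|\varphi(W)-\varphi'(W)|\le2\Delta\sum_{k=0}^{n-2}3^k4^{n-2-k}+4^{n-1}\Delta\max_i\|b_i\|
\le4^n\Delta\left(\tfrac12+O(\epsilon)\right)\ .
\end{equation}
Hence $\Delta=0$ for small $\epsilon$. The operator $(H_1(0)+iH_2(0))/\sqrt2$ has the required cumulants, and its norm is at most $3\sqrt2<5$.

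\section{}
\label{AB}

Here we prove Lemma \ref{L1}. Reducing the Dyson-Schwinger equation to a cubic equation along the Perron-Frobenius direction is a familiar method for inhomogeneous circular laws \cite{aek,ak}. We give the details, since our array is only assumed to be irreducible.

Put $W=1-\sqrt tMZ$ and $F_\eta(t)=\Tr E[\log(W^\dagger W+\eta^2)]$ for $\eta>0$. Define the positive semidefinite $r\times r$ matrices
\begin{equation}
u_1=t\,E\left[\eta(W^\dagger W+\eta^2)^{-1}\right]\ ,\qquad u_2=t\,E\left[M^\dagger\eta(WW^\dagger+\eta^2)^{-1}M\right]\ ,
\end{equation}
and set $\hat u_1=\eta+Mu_1M^\dagger$ and $\hat u_2=\eta+u_2$. Let $\mathbb E$ be the conditional expectation onto the algebra generated by the entries of $M$. The hermitization of $MZ$ is an operator-valued semicircular element with respect to $\mathbb E$, and the Dyson-Schwinger equation for such elements \cite{ms} reads
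\begin{equation}
\mathbb E\begin{pmatrix}-i\eta&W\\W^\dagger&-i\eta\end{pmatrix}^{-1}=\begin{pmatrix}-i\hat u_1&1\\1&-i\hat u_2\end{pmatrix}^{-1}\ .
\end{equation}
The diagonal blocks give
\begin{equation}
\label{dyson}
u_1=t\,E\left[(\hat u_1^{-1}+\hat u_2)^{-1}\right]\ ,\qquad u_2=t\,E\left[M^\dagger(\hat u_2^{-1}+\hat u_1)^{-1}M\right]\ .
\end{equation}
Since $WW^\dagger$ and $W^\dagger W$ have the same distribution, they also give
\begin{equation}
\label{ward}
\Tr E\left[(\hat u_1^{-1}+\hat u_2)^{-1}\right]=\Tr E\left[(\hat u_2^{-1}+\hat u_1)^{-1}\right]\ .
\end{equation}
The upper right block is $\mathbb E[W(W^\dagger W+\eta^2)^{-1}]=(1+\hat u_2\hat u_1)^{-1}$. Using $2t\,\partial_tW=W-1$ we find
\begin{equation}
\label{dF}
t\,F_\eta'(t)=\Tr E\left[1-\eta(\hat u_1^{-1}+\hat u_2)^{-1}-(1+\hat u_2\hat u_1)^{-1}\right]=\frac1t\Tr u_1u_2\ge0\ .
\end{equation}
As $F_\eta(0)=r\log(1+\eta^2)$, this proves that $F\ge0$.

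Now let $M$ be irreducible. Rescaling $M$ and $t$ we may take $\omega=1$, and we normalize $\Tr P=1$. Then $\gamma\ge1/r$ by the Cauchy-Schwarz inequality. Put $a_1=\Tr Qu_1$, $a_2=\Tr Pu_2$ and $a=a_1+a_2$. Because $P$ and $Q$ are positive definite, $a_i$ is comparable to $\|u_i\|$. The inequality $(\hat u_1^{-1}+\hat u_2)^{-1}\le\hat u_1$ and its counterpart give
\begin{equation}
\label{sub}
a_1\le\frac{t\eta\,\Tr Q}{1-t}\ ,\qquad a_2\le\frac{t\eta}{1-t}\qquad\mbox{for } t<1\ .
\end{equation}

Suppose that $|t-1|$, $\eta$ and $a$ are all at most a small constant $a_0$. Then also $(\hat u_1^{-1}+\hat u_2)^{-1}\ge\hat u_1/2$, and likewise with the indices exchanged. So (\ref{dyson}) gives $\eta=O(a_i)$ for $i=1,2$. The two sides of (\ref{ward}) are comparable to $a_1$ and $a_2$ respectively, so both $a_i$ are comparable to $a$. Expanding (\ref{dyson}) we get
\begin{equation}
\label{expand}
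u_1/t=\eta+T_M(u_1)-E[\hat u_1\hat u_2\hat u_1]+O(a^5)\ ,\qquad u_2/t=T_M^*(\eta+u_2)+O(a^3)\ .
\end{equation}
Let $\theta=|t-1|+a^2$. The trace of the first equation against $Q$ shows that $\eta=O(a\theta)$. Hence $(1-T_M)u_1$ and $(1-T_M^*)u_2$ are $O(a\theta)$. Since the eigenvalue $1$ is simple,
\begin{equation}
\label{dir}
u_1=a_1P+O(a\theta)\ ,\qquad u_2=a_2Q+O(a\theta)\ .
\end{equation}
We insert this into the same trace and divide by $a_1$. The result is
\begin{equation}
\label{cubic}
a_1a_2\,\big(\gamma+O(\theta)\big)=1-\frac1t+\frac{\eta\,\Tr Q}{a_1}\ .
\end{equation}
In particular $a=O(|t-1|^{1/2}+\eta^{1/3})$.

It follows that on a sufficiently small rectangle $|t-1|\le t_0$, $0<\eta\le t_0$ the continuous function $a$ takes no value in $(a_0/2,a_0]$. By (\ref{sub}) it is smaller than $a_0/2$ somewhere on this rectangle, and so it is at most $a_0/2$ everywhere on it. Thus (\ref{dir}) and (\ref{cubic}) hold on the whole rectangle.

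For fixed $t\in(1,1+t_0]$, Eq.~(\ref{cubic}) keeps $a_1$ away from zero, so its last term vanishes as $\eta\to0$. By (\ref{dF}) and (\ref{dir}) all limit points of $F'_\eta(t)$ equal $(t-1)/\gamma+O((t-1)^2)$. For $t<1$ the limit is zero by (\ref{sub}). The functions $F_\eta'$ are uniformly bounded on $(0,1+t_0]$, so we may integrate these bounds, and the lemma follows. The constants depend only on $\|M\|$, on upper and lower bounds for $P$ and $Q$, and on the inverse of $1-T_M$ on the spectral complement of $P$. This gives the stated uniformity.

\section{}
\label{AC}

\emph{Proof of Lemma \ref{L2}.} Passing to $K=\bigoplus K_j$, $P=\bigoplus\sqrt{c_j}P_j$ and $Q=\bigoplus Q_j$, we may assume that there is one triple. The array $\Phi$ has the two symmetries in (\ref{hidden}). Let $\Phi'$ be obtained by subtracting from $\Phi_{abcd}$ its average over all indices with the same $a+c$ and $b+d$. For any $n$, the complex conjugate of $\Phi'$, restricted to $a+b+c+d=n$, is a hidden array. Its pairing with $\Phi$ is the sum of $|\Phi'_{abcd}|^2$ over these indices. Hence $\Phi'=0$, that is $\Phi_{abcd}=\Phi_{a+c,b+d,0,0}$.

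Let $F_1$ and $F_2$ be polynomials in $K$. By linearity
\begin{equation}
\big\|Q^{1/2}F_1PF_2^\dagger Q^{1/2}\big\|_2^2=\big\|P^{1/2}F_1^\dagger QF_2P^{1/2}\big\|_2^2=\Tr (F_1F_2)P(F_1F_2)^\dagger QPQ\ ,
\end{equation}
where $\|\cdot\|_2$ is the Hilbert-Schmidt norm. So $F_1F_2=0$ implies $F_1PF_2^\dagger=F_1^\dagger QF_2=0$. Taking $F_1=F_2$ shows that no non-zero polynomial in $K$ has square zero, so $K$ is diagonalizable. Taking for $F_1,F_2$ two different spectral projections of $K$ shows that the spectral projections of $P^{-1/2}KP^{1/2}$ are orthogonal, and likewise those of $Q^{1/2}KQ^{-1/2}$. Both matrices are therefore normal.

\emph{Proof of Lemma \ref{L3}.} Let $\Psi(P)=\sum_{i\ge1}V_iPV_i^\dagger$ and let $\omega_\infty$ be its spectral radius. Fix $\lambda$ and let $t\to\infty$. The Perron-Frobenius eigenvalue satisfies $\omega/t\to\omega_\infty$. Writing $\tilde V=P^{-1/2}VP^{1/2}$ we have
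\begin{equation}
\tilde K_\lambda\tilde K_\lambda^\dagger+t\sum_{i\ge1}\tilde V_i\tilde V_i^\dagger=\omega\ ,
\end{equation}
so the $\tilde V_i$, $i\ge1$, stay bounded. The matrix $\tilde K_\lambda$ stays bounded too, because it is normal and has a fixed spectrum. By Burnside's theorem $K_\lambda,V_1,\ldots,V_k$ generate the full matrix algebra. The map $V\mapsto\tilde V$ is therefore bounded, which means that the condition number of $P$ is bounded.

After normalization, $P$ thus has a positive definite limit point $P_\lambda$. It satisfies $\Psi(P_\lambda)=\omega_\infty P_\lambda$, and $P_\lambda^{-1/2}K_\lambda P_\lambda^{1/2}$ is normal. The same argument for the dual map gives a positive definite $Q_\infty$ with $\Psi^*(Q_\infty)=\omega_\infty Q_\infty$.

These properties are preserved by a change of basis, so we may assume that $P_0=1$. Then $V_0$ is normal, $\Psi(1)=\omega_\infty$, and
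\begin{equation}
\sum_{i\ge1}[V_i,P_\lambda][V_i,P_\lambda]^\dagger=\Psi(P_\lambda^2)-\omega_\infty P_\lambda^2\ .
\end{equation}
The trace of the right side against $Q_\infty$ vanishes. Hence $P_\lambda$ commutes with $V_i$ and $V_i^\dagger$ for $i\ge1$.

Recall Schur's inequality: $\|V\|_2^2$ is at least the sum of the squared moduli of the eigenvalues of $V$, with equality exactly for normal $V$. With $S=P_\lambda^{1/2}$ and $V=K_\lambda-V_0$ it gives
\begin{equation}
\|S^{-1}K_\lambda S\|_2^2=\|S^{-1}V_0S\|_2^2+2\,\mathrm{Re}\,\Tr V_0V^\dagger+\|V\|_2^2\ge\|K_\lambda\|_2^2\ .
\end{equation}
The matrix on the left is normal and similar to $K_\lambda$, so $K_\lambda$ attains equality in Schur's inequality. Thus $[K_\lambda,K_\lambda^\dagger]=0$ for all $\lambda$. Comparing coefficients in $\lambda$ and $\bar\lambda$ we get $[V_i,V_{i'}^\dagger]=0$ for all $i,i'\ge0$. By irreducibility each $V_{i'}^\dagger$ is a multiple of the identity, and so $r=1$.

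\end{document}
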